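# The Approximation Threshold of Budgeted Data Caching with Bounded Coverage Overlap on Layered Edge Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The budgeted edge data caching (BEDC) problem asks for a limited number of replica locations that save users the most retrieval hops. On unrestricted inputs, the greedy ratio $1-1/\mathrm e$ is optimal. We consider inputs in which each user is covered by at most $p$ servers and the network is given with a $c$-layering, in which any $r$ consecutive layers have treewidth at most $cr$. Fix $p\ge2$ and a hop threshold $D\ge2$. For every fixed $c$ above a constant depending only on $p$ and $D$, we prove that the approximation threshold is exactly $1-(1-1/p)^p$, unless $\mathcal P=\mathcal{NP}$. The hardness persists with either bounded network degree or unit-disk coverage. The matching algorithm is deterministic and works for every fixed $c$, which includes planar networks. For planar networks with $p=2$, we place the threshold between $3/4$ and $11/12$.**

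***Keywords*—mobile edge computing, data caching, maximum coverage, hardness of approximation, treewidth**

## I. Introduction

In mobile edge computing, an app vendor rents cache space on servers near its users. Two structures determine the value of a replica. Coverage areas decide where users enter the edge network, and links decide which caches they can then reach. Xia et al. [1] combined both in the *budgeted edge data caching* (BEDC) problem and proved the ratio $\frac{\alpha}{\alpha+1}(1-1/\mathrm e)$ for their algorithm $\alpha$-BEDC. Classical results settle the unrestricted problem: greedy selection achieves $1-1/\mathrm e$ [2], and improving on it is $\mathcal{NP}$-hard [3].

Those hard instances need not resemble an edge deployment. Consider a city whose servers are wired as a grid and whose users each lie in at most two coverage areas. More generally, let the *overlap* $p$ bound the number of servers covering a user, and let the network be layered as a grid or planar graph is. **How far can the guarantee be improved when both structures are simple?**

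The closest results concern servers without links. There, linear programming achieves

$$\rho_p=1-(1-1/p)^p$$

[4]. Under the Unique Games Conjecture, it is hard to exceed about $0.929$ for $p=2$ [5] and $1-(1-\frac1{p-1})^p$ for $p\ge3$ [6]. Links make a user reachable from many more than $p$ servers, so the guarantee of [4] does not carry over. We show that $\rho_p$ is nevertheless the threshold on layered networks with a sufficiently large layering constant.

The contributions are as follows, with $p\ge2$ and the hop threshold $D\ge2$ fixed.

- We give **one class of layered networks of bounded degree** on which ratio $\rho_p+\varepsilon$ is $\mathcal{NP}$-hard for **every** $\varepsilon>0$. The class does not depend on $\varepsilon$.
- We achieve ratio $\rho_p-\varepsilon$ in polynomial time on networks given with a $c$-layering, for any fixed $c$ and $\varepsilon$.
- We prove that ratio $11/12+\varepsilon$ is $\mathcal{NP}$-hard on planar networks with $p=2$.

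The main difficulty is to keep the network class fixed. Local choices must be forced to agree over long distances, but users added only to check agreement would dilute the gap. In our construction, the same users both check agreement and create the gap.

Section II defines the problem and proves the lower bounds. Section III gives the algorithm, and Section IV compares the bounds. Sections V and VI discuss earlier work and open questions.

## II. Problem Formulation

### A. Problem Statement

An instance has a server network $G$, a budget $B$ and $K$ users, each with a set of covering servers. As in [1], these sets are specified separately from the links. Let $\operatorname{dist}(u,S)$ be the least number of hops from a server covering user $u$ to a server in $S$. BEDC maximizes the benefit

$$Z(S)=\sum_u\max\{D-\operatorname{dist}(u,S),0\}\tag{1}$$

over server sets $S$ with $|S|\le B$. The default in [1] is $D=2$.

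A *$c$-layering* assigns integer layers to servers so that linked servers differ by at most one, and any $r\ge1$ consecutive layers induce treewidth at most $cr$. It is part of the input. Breadth-first search supplies one for planar networks, with an absolute constant $c$ [7], [8]. A network of treewidth $c$ needs only one layer.

**Table I. Summary of Notations**

| Notation | Description |
|---|---|
| $B$, $D$, $K$ | budget, hop threshold, number of users |
| $p$ | maximum number of servers covering a user |
| $\rho_p$ | $1-(1-1/p)^p$ |
| $Z(S)$, $OPT$ | benefit of $S$, optimal benefit |
| $L$ | side length of a gadget |
| $m$ | number of wires per line of a gadget |

### B. Problem Hardness

**Theorem 1.** *Fix $p\ge2$ and $D\ge2$. There is a constant $c_0$ such that, for every prime $L>p$, it is $\mathcal{NP}$-hard to distinguish*

$$OPT\ge(1-1/L)K\qquad\text{from}\qquad OPT\le(\rho_p+1/L)K.$$

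*The instances have overlap $p$ and a connected network, given with a $c_0$-layering, of treewidth at most $c_0L$. Either one of the following may also be required: (a) all degrees are at most $c_0$; (b) all coverage areas are unit disks in the plane.*

We use Håstad's theorem [9] in its three-player form, which is the case $k=3$ of Chan's theorem [10]. The input is a list of $M$ equations $x+y+z=b$ over $\mathbb Z_p$, where $x,y,z$ come from three disjoint sets of variables. For every $\delta>0$, it is $\mathcal{NP}$-hard to distinguish the following cases.

- *Yes:* some assignment satisfies at least a $1-\delta$ fraction of the equations.
- *No:* every assignment satisfies at most a $1/p+\delta$ fraction.

For a random equation, a *box* is an event $\mathcal E=\{x\in U_1,\ y\in U_2,\ z\in U_3\}$. In a no-instance, every box and every $g\in\mathbb Z_p$ satisfy

$$\Pr[\mathcal E,\ b=g]\le\Pr[\mathcal E]/p+\delta.\tag{2}$$

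To see this, assign $0$ to $U_1\cup U_2$, assign $g$ to $U_3$, and assign all other variables at random. The expected satisfied fraction is $\Pr[\mathcal E,b=g]+(1-\Pr[\mathcal E])/p$.

The construction has an integer parameter $m$, which will depend only on $p$ and $D$.

*1) Wires:* The *sites* are the points of $\mathbb Z_L^2$. For $j=0,\dots,p$, a *line* of direction $j$ is a set $\{(t,jt+t_0):t\in\mathbb Z_L\}$. Each pair $\{s,s+(1,j)\}$ is a *segment* with *home* $s$. Every site meets $d=2(p+1)$ segments.

Each line carries $m$ *wires*. A *crossing* $e=(a,a')$ is a pair of wires of different directions, with the smaller direction first. Since $L>p$ is prime, their lines meet at exactly one site. There are $F=\binom{p+1}2m^2$ crossings per site and $\ell=FL^2$ in total.

A *state* $\omega$ of a site gives a value in $\mathbb Z_p$ to each wire through it. For a crossing $e=(a,a')$ at that site, write $\omega(e)=\omega_a-\omega_{a'}$.

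*2) Servers:* Create a *gadget* for each of the $M^\ell$ ways to assign an equation $x_e+y_e+z_e=b_e$ to every crossing $e$. It has two kinds of servers.

- A *label* consists of a segment and a pair of states at its ends that agree on the $m$ wires along the segment. The label *proposes* these states.
- A *port* at site $s$ is a triple $(e,g,\sigma)$. Here $e$ is a crossing at $s$, $g\in\mathbb Z_p$, and $\sigma$ is any map from the states of $s$ to the segments at $s$.

A label proposing $\omega$ at $s$ is *attached* to $(e,g,\sigma)$ if $\omega(e)=g$ and $\sigma(\omega)$ is the label's segment. Join each attached pair by a new path of $D-1$ links. Chain the gadgets together by single links between labels with home $(0,0)$.

Let $n=M^\ell L^2$ be the total number of sites. The budget is $B=dn/2$, the total number of segments.

*3) Users:* A crossing $e=(a,a')$ *places* the formal term $x_e$ on wire $a$ and the term $-y_e$ on wire $a'$. Its *name* $\nu_e$ records $e$, the variable $z_e$, and the terms that the other crossings place on each of $a$ and $a'$. Crossings in different gadgets can have the same name. The port $(e,g,\sigma)$ *asserts* the pair $(\nu_e,g-b_e)$.

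To draw a random user, choose a uniform gadget and crossing, and let $\nu$ be its name. For each $g\in\mathbb Z_p$, independently choose a uniform port among all those asserting $(\nu,g)$. These $p$ ports cover the user. Let $\bar Z(S)$ be this user's expected benefit.

A port is *hit* if it is attached to a label in $S$. A label is $D-1$ hops from its attached ports and at least $D$ hops from all others. Any other server is fewer than $D$ hops from at most one port. Each port covers the random user with the same probability, which is at most $1/(nF)$. Hence, if $S$ contains $B'$ servers that are not labels,

$$0\le \bar Z(S)-\Pr[\text{some port of the user is hit}]\le \frac{B'D}{nF}.\tag{3}$$

### C. Analysis of the Gadgets

The first lemma says that, in a no-instance, coarse information about the names reveals almost nothing about the right-hand sides.

**Lemma 2.** *In a no-instance, color the names with $t$ colors and choose a uniform gadget. Replacing all $b_e$ by independent uniform values changes the joint law of $(\operatorname{color}(\nu_e),b_e)_e$ by at most $\ell(tp)^\ell\delta$ in total variation.*

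*Proof:* Replace the values one at a time. At the step for $e$, condition on the equations of the other crossings and on the replacements already made.

The name $\nu_e$ now depends only on $z_e$. Every other name depends on at most one of $x_e,y_e$, and on nothing else, because no other crossing contains both wires of $e$. Prescribing all colors therefore defines a box. By (2), the step lowers the probability of each of the $(tp)^\ell$ outcomes by at most $\delta$. ■

Let $T$ be a set of labels in one gadget. Let $X^T_e(g)$ be the fraction of maps $\sigma$ for which $T$ hits $(e,g,\sigma)$. At site $s$, let $H_s$ be the fraction of ports hit, and let $n_s$ count the labels of $T$ on incident segments.

Call $s$ *good* if each incident segment has exactly one label of $T$ and these labels all propose the same state $\omega$ at $s$. In that case $X_e^T(g)=\mathbf 1[g=\omega(e)]$ for every crossing at $s$. Define the *penalty* $\pi_s$ to be $0$ at good sites and $1+n_s$ at all other, *bad*, sites.

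**Lemma 3.** *There are constants $\mu\ge1/(2dp)$ and $\kappa\in(0,1/4]$, depending only on $p$, such that*

$$H_s\le 1/p+\mu(n_s-d)-\kappa\pi_s.\tag{4}$$

*Proof:* Each label is attached to a fraction $\phi=1/(dp)$ of the ports at $s$.

Let $\omega\ne\omega'$ be states, and choose one random wire from each of the $p+1$ directions. By pigeonhole, $\omega-\omega'$ has the same value on two of them. Thus $\omega(e)=\omega'(e)$ for at least a $1/\binom{p+1}2$ fraction of the crossings at $s$. For uniform $\sigma$, the segments $\sigma(\omega)$ and $\sigma(\omega')$ are independent. Labels proposing different states therefore share at least a fraction

$$\theta=\frac1{\binom{p+1}2\,p\,d^2}$$

of the ports. Labels on the same segment proposing the same state share a fraction $\phi\ge\theta$.

Set $\kappa=\theta/(4d^2p)$ and $\mu=\phi-d\kappa$. At a good site, (4) is an equality. At a bad site, its right side equals

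$$\phi n_s-d\kappa(n_s-d)-\kappa(n_s+1).$$

There are three cases.

- If $n_s<d$, this is at least $\phi n_s\ge H_s$.
- If $d\le n_s\le2dp$, it is at least $\phi n_s-2d\kappa n_s\ge\phi n_s-\theta$. Some two labels share a segment or propose different states, so $H_s\le\phi n_s-\theta$.
- If $n_s>2dp$, it is at least $(\phi-2d\kappa)n_s\ge\phi n_s/2>1$. ■

A bad site thus loses a constant fraction of its ports, whatever $m$ is. Next we bound what bad sites can gain.

Let $\mathcal H$ be the set of functions $\mathbb Z_p\to[-1,1]$ with sum zero. Given $h_e\in\mathcal H$ and $b_e\in\mathbb Z_p$ for every crossing, and a *pattern* $X=(X_e)$ of functions $\mathbb Z_p\to[0,1]$, put

$$\xi(X)=\sum_e\sum_gX_e(g+b_e)h_e(g).$$

Site $s$ has *weight* $w_s=\sum_{e\text{ at }s}\|h_e\|_2^2$, and $W=\sum_sw_s$. Constants $C_0,C_1,\dots$ depend only on $p$.

**Lemma 4.** *Fix the functions $h_e$, and let the $b_e$ be independent and uniform. For every $J>0$,*

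$$\mathbb E\max_T\Big[\xi(X^T)-J\sum_s\pi_s\Big]\le\frac{C_0mW}{J}+JL.\tag{5}$$

*Proof:* Assume $W>0$, as the other case is immediate.

*Step 1: a maximal inequality.* Suppose two patterns differ only at sites of total weight at most $w$. The difference $\zeta$ of their $\xi$-values is a sum of independent centered terms, bounded in absolute value by $\sqrt p\,\|h_e\|_2$. Hoeffding's inequality gives $\Pr[|\zeta|\ge t]\le2\exp(-t^2/(2pw))$.

Take countably many such differences $\zeta_i$, with weight bounds $w_i$, and numbers $\lambda_i\ge1$ with $\sum_i\exp(-\lambda_i)\le1$. Let $R^2=\sup_i\zeta_i^2/(w_i\lambda_i)$, omitting terms with $w_i=0$, which vanish. A union bound gives $\Pr[R^2>2pt]\le2\exp(1-t)$ for $t\ge1$. Hence

$$|\zeta_i|\le R\sqrt{w_i\lambda_i}\ \text{ for all }i,\qquad\mathbb ER^2\le6p.\tag{6}$$

*Step 2: fields with few changes.* A *field* $\omega$ assigns a state $\omega_s$ to every site. Its pattern is $Y^\omega_e(g)=\mathbf 1[g=\omega_s(e)]$ for $e$ at $s$. Write $\xi(\omega)$ for $\xi(Y^\omega)$.

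Order each line by first coordinate. A field gives each line a sequence of $L$ vectors in $\mathbb Z_p^m$, and these sequences determine the field. Let $N=N(\omega)$ count the changes between consecutive vectors, over all lines. We claim that, for a single random variable $R$ as in (6), every field satisfies

$$|\xi(\omega)|\le C_1R\sqrt{mW(N+L)}.\tag{7}$$

For $i\ge0$, divide each line into *blocks* according to $\lfloor2^iP/W\rfloor$, where $P$ is the line's cumulative weight up to and including the site. There are at most $(p+1)(L+2^i)$ blocks in total. Apart from its first site, a block has weight less than $2^{-i}W$.

Obtain $\omega^i$ by replacing each vector with the first vector of its block. Then $\omega^i$ has at most $N$ changes, all at starts of blocks. It differs from $\omega$ on sites of total weight at most $N2^{-i}W$. In particular, $\xi(\omega^i)=\xi(\omega)$ for large $i$.

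Let $k$ be the least integer with $2^k\ge N+L$. We have

$$\xi(\omega)=\xi(\omega^k)+\sum_{i\ge k}\big(\xi(\omega^{i+1})-\xi(\omega^i)\big).$$

For $i\ge k$, the field $\omega^i$ is specified by at most $2^k$ change positions among at most $d2^i$ blocks, and by at most $(p+1)2^k$ vectors. For given $k$ and $i$, the number of possibilities is thus at most

$$(3d\,2^{i-k})^{2^k}\,p^{m(p+1)2^k}.$$

Assign the $i$th summand to the pair $(k,i)$. Assign the initial term, viewed as a difference from the zero pattern, to $(k,k)$. As $\omega$ varies, at most $\exp(C_2m2^k(i-k+1))$ differences are assigned to $(k,i)$. Each has weight bound $2^{k-i+1}W$.

Give each of them $\lambda=(C_2+2)m2^k(i-k+1)$. The sum of all $\exp(-\lambda)$ is at most $\sum_{k\ge0}\sum_{j\ge1}\exp(-2^{k+1}j)<1$, so (6) applies. Since $\sum_{j\ge0}\sqrt{(j+1)2^{-j}}$ converges and $2^k<2(N+L)$, summing proves (7).

*Step 3: bad sites.* Given $T$, let $\omega$ take the proposed state at good sites and the zero state elsewhere. Two consecutive good sites agree on the wires between them. Hence $N(\omega)\le d\sum_s\pi_s$.

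The patterns $X^T$ and $Y^\omega$ differ only at bad sites. The contribution $\zeta_s$ of a bad site to $\xi(X^T)-\xi(\omega)$ is determined by the labels of $T$ on its segments. These segments have $Q\le dp^{2m(p+1)}$ labels in all, so there are at most $Q^{n_s}$ choices of a given size $n_s$. Apply (6) separately at each site, with $\lambda=(1+n_s)\ln(2Q)$. This gives

$$|\zeta_s|\le C_3R_s\sqrt{mw_s\pi_s},\qquad\mathbb ER_s^2\le6p.$$

Combining this with (7) and the AM–GM inequality, every $T$ satisfies

$$\xi(X^T)\le\frac J{2d}(N+L)+\frac J2\sum_s\pi_s+\frac{C_4m}J\Big(R^2W+\sum_sR_s^2w_s\Big).$$

The first two terms total at most $J\sum_s\pi_s+JL$. Taking the maximum over $T$ and then the expectation proves (5). ■

*Proof of Theorem 1:* Put $J=\kappa F/p$. Since $F\ge m^2$, we can fix $m$ so that

$$C_0m/J\le1/2,\qquad F\ge Ddp.$$

This choice is independent of $L$. We choose $\delta\le1/(2L)$ below.

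*Yes-instances.* Let $f$ satisfy at least a $1-\delta$ fraction of the equations. In each gadget, give each wire the sum, evaluated under $f$, of the terms placed on it. On each segment, select the label that agrees with these values. This uses $B$ replicas and makes every site good.

At a crossing $e$, we have $\omega(e)=f(x_e)+f(y_e)+r_e$, where $r_e$ is determined by $\nu_e$. Define $f(\nu_e)=r_e-f(z_e)$, a function of the name alone. If the equation at $e$ holds, then $\omega(e)-b_e=f(\nu_e)$, so all ports of this crossing that assert $(\nu_e,f(\nu_e))$ are hit. By (3), $\bar Z\ge1-\delta$.

*No-instances.* Fix $S$ with $|S|\le B$. Let $q_\nu(g)$ be the fraction hit among the ports asserting $(\nu,g)$, and let $\bar q_\nu$ be its mean over $g$. Put

$$h_\nu=q_\nu-\bar q_\nu\in\mathcal H,\qquad\beta=\mathbb E_\nu\|h_\nu\|_2^2.$$

Expand $1-\prod_g(1-q(g))$ about the constant vector $\bar q$. The linear term vanishes, and all second derivatives have absolute value at most one on $[0,1]^p$. Using also the concavity of $1-(1-t)^p$,

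$$1-\prod_g(1-q_\nu(g))\le\rho_p+\rho'(\bar q_\nu-1/p)+\tfrac p2\|h_\nu\|_2^2,\tag{8}$$

where $\rho'=p(1-1/p)^{p-1}\ge1$.

The mean of $\bar q_\nu$ equals the mean of $H_s$ over all sites. The budget makes the mean of $n_s$ at most $d-2B'/n$. Writing $\bar\pi$ for the mean penalty, Lemma 3 gives

$$\mathbb E\bar q_\nu-1/p\le-\frac{B'}{ndp}-\kappa\bar\pi.$$

The right side is nonpositive. Together with (3), (8) and $F\ge Ddp$, this yields

$$\bar Z(S)\le\rho_p-\kappa\bar\pi+\tfrac p2\beta.\tag{9}$$

It remains to bound $\beta$. On $\mathcal H^\ell\times\mathbb Z_p^\ell$, define

$$\Phi(h,b)=\max_T\Big[\xi(X^T)-J\sum_s\pi_s\Big]-\frac12\sum_e\|h_e\|_2^2.$$

This function is bounded and uniformly continuous, and it does not depend on the equations. By Lemma 4, its mean over uniform $b$ is at most $JL$ for every $h$.

Choose a finite subset of $\mathcal H$ such that rounding every $h_e$ to it changes $\Phi$ by at most $JL/2$. Color each name $\nu$ by the rounded $h_\nu$. Choose $\delta$ so small that the replacement in Lemma 2 changes the mean of $\Phi$, at the rounded values, by at most $JL/2$. Both choices depend only on $p,D,L$. For a uniform gadget, we obtain

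$$\mathbb E\,\Phi\big((h_{\nu_e})_e,(b_e)_e\big)\le2JL.$$

Now take $T$ to be the labels of $S$ in that gadget. Averaging $X_e^T(g+b_e)$ over the occurrences of a name $\nu$ gives $q_\nu(g)$. Therefore

$$\mathbb E\,\xi(X^T)=\ell\,\mathbb E_\nu\langle q_\nu,h_\nu\rangle=\ell\beta.$$

It follows that $\ell\beta/2-JL^2\bar\pi\le2JL$, that is, $\frac p2\beta\le\kappa(\bar\pi+2/L)$. The penalty cancels in (9), leaving $\bar Z(S)\le\rho_p+1/(2L)$.

*Unweighted users.* The user distribution has polynomial support size $\Sigma$. For an outcome of probability $q$, create $\lceil2LD\Sigma q\rceil$ users. The distribution changes by at most $1/(2LD)$ in total variation, so $|Z(S)/K-\bar Z(S)|\le1/(2L)$ for all $S$. This gives the stated gap.

*The network.* The layer of a site is the cyclic distance of its first coordinate from $0$. A label takes the layer of its home. A port and the interiors of its paths take the layer of its site.

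Within $r$ consecutive layers, form one bag for each $i=0,\dots,L-1-p$. It contains the labels whose homes have second coordinate in $[0,p]\cup[i,i+p]$. These bags form a path decomposition with at most $4(p+1)Qr$ labels per bag. The labels attached to any one port lie in a common bag, so that port can be added in a new leaf bag. Subdivisions, pendant paths and the chain links preserve the width bound.

There are at most $L$ layers, and all degrees are bounded in terms of $p$ and $m$. Each gadget is connected, since every port has an attached label and labels proposing different states at a site share a port. This proves version (a).

For version (b), let each user be covered instead by private copies of its $p$ ports, each with its own paths to the labels. Mapping copies to originals cannot increase distances, and sets of labels keep their benefit. Thus the gap survives, as does the decomposition above. Place the users far apart, put each user's copies within unit distance of it, and put all other servers far from every user. ■

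### D. Planar Networks

The gadgets above are not planar. A smaller construction gives a weaker bound that holds on planar networks.

**Theorem 5.** *For fixed $D\ge2$ and $\varepsilon>0$, ratio $11/12+\varepsilon$ is $\mathcal{NP}$-hard on planar networks with overlap two.*

*Proof:* Start from equations over $\mathbb Z_2$. For each equation, create four labels, one per satisfying assignment. For each of its variables $x$ and each $g\in\mathbb Z_2$, create $D$ ports asserting $(x,g)$. Join each such port by paths of $D-1$ links to the two labels with $x=g$. Every component is a subdivision of $K_4$ with parallel edges, and so is planar.

Set $B=M$ and draw users as before, with variables as names. Yes-instances have $\bar Z\ge1-\delta$.

In a no-instance, put $h_x=(q_x(1)-q_x(0))/2$. The probability that a random user has a hit port is at most

$$3/4+\mathbb E(\bar q_x-1/2)+\mathbb Eh_x^2.$$

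A component with $j$ selected labels has at most a $j/2$ fraction of its ports hit, so $\mathbb E\bar q_x-1/2\le-B'/(2M)$. Each non-label replica adds at most $1/(3M)$ to $\bar Z$. Hence $\bar Z\le3/4+\mathbb Eh_x^2$.

For an equation with variables $x_1,x_2,x_3$, write $h_j=h_{x_j}$. Let $Y_j$ be the indicator that its ports for $(x_j,1)$ are hit, minus the indicator for $(x_j,0)$. Averaging $Y_j$ over the occurrences of a variable $x$ gives $2h_x$. Thus

$$3\,\mathbb Eh_x^2=\mathbb E\sum_j(h_jY_j-h_j^2).$$

The vector $Y$ either encodes a satisfying assignment or has at most one nonzero entry. Let $\eta=\min_j|h_j|$, and let $\mathcal V$ be the event that the assignment $x\mapsto\mathbf 1[h_x>0]$ violates the equation. In either case,

$$\sum_jh_jY_j\le\sum_j|h_j|-2\eta\mathbf 1_{\mathcal V}.$$

For each $t\in[0,1/2]$, the event $\eta>t$ splits into eight boxes according to signs. Applying (2) to each and integrating over $t$ gives $\mathbb E[2\eta\mathbf 1_{\mathcal V}]\ge\mathbb E\eta-8\delta$.

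Finally, $\sum_j(|h_j|-h_j^2)-\eta\le1/2$, because the smallest coordinate contributes at most zero and each other coordinate at most $1/4$. So $\bar Z\le11/12+3\delta$. Round the user distribution as before, with sufficiently small error. ■

## III. Strategy Formulation

We now match Theorem 1. The plan is to split the network into components that each need few replicas, and then to choose within each component independently.

### A. Optimization Model

A *demand* is a pair $(u,r)$ with $u$ a user and $0\le r<D$. A set $S$ *serves* it if $\operatorname{dist}(u,S)\le r$. By (1), $Z(S)$ counts the demands served.

Suppose that replicas are placed on a set $I$. For each component $P$ of $G-I$ and each $T\subseteq P$ with $|T|\le k_0$, introduce a variable $y_{P,T}\ge0$. For each demand $j$ not served by $I$, introduce $z_j\in[0,1]$. Consider the linear program

$$\begin{aligned}
\max\quad&Z(I)+\sum_jz_j\\
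\text{s.t.}\quad&\sum_Ty_{P,T}=1&&\text{for every }P,\\
&z_j\le\sum_P\ \sum_{T\text{ serving }j}y_{P,T}&&\text{for every }j,\\
&|I|+\sum_{P,T}|T|\,y_{P,T}\le(1+2\varepsilon)B.
\end{aligned}\tag{10}$$

It has polynomial size for constant $k_0$. If $I$ does not serve a demand, every path serving that demand avoids $I$. Hence at most $p$ components can serve it.

### B. $(\rho_p-\varepsilon)$-Approximation Algorithm

Assume $0<\varepsilon\le1/10$ and that $B$ is at most the number of servers. Define

$$r_0=\lceil D/\varepsilon\rceil,\quad t=cr_0,\quad b_0=\lceil2p(t+1)/\varepsilon^2\rceil,\quad k_0=b_0+\lceil b_0/\varepsilon\rceil.$$

For a server set $A$ and a server $v$, let $E_A(v)$ be the set of demands $(u,r)$ for which some server $a$ covering $u$ satisfies

$$\operatorname{dist}(a,v)\le r<\operatorname{dist}(a,A).$$

Such a demand may already be served by $A$ through another covering server.

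**Algorithm 1.** If $B<k_0/\varepsilon^2$, enumerate all solutions. Otherwise, run the following steps for each residue modulo $r_0$ and return the best result.

1. Delete the links between layers $i$ and $i+1$ for all $i$ with that residue. The remaining network has treewidth at most $t$, and Steps 2–5 work in it.
2. Start with $A=\varnothing$. For $n_0=\lceil pB/\varepsilon\rceil$ rounds, add a server maximizing $|E_A(v)|$.
3. Find $I$ with $|I|\le\varepsilon B$ such that each component of $G-I$ contains at most $b_0$ servers of $A$.
4. Solve (10). Choose one set $T$ per component as in Theorem 7, and let $S$ be their union with $I$.
5. While $|S|>B$, remove the replica whose removal loses the least benefit.

For Step 3, compute and root a tree decomposition of width $t$ [11]. Repeatedly take a lowest node whose subtree contains more than $b_0$ remaining servers of $A$. Add its bag to $I$ and discard the servers in its subtree. There are at most $n_0/b_0$ repetitions, so $|I|\le(t+1)n_0/b_0\le\varepsilon B$.

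Let $OPT'$ be the optimum after Step 1.

**Lemma 6.** *The value of (10) is at least $(1-\varepsilon)OPT'$.*

*Proof:* Let $\tau=\max_v|E_A(v)|$ at the end of Step 2. Let $E_i$ be the set $E_A(v)$ chosen in round $i$. These sets shrink as $A$ grows, so $|E_i|\ge\tau$. Each demand belongs to at most $p$ of the $E_i$, because each covering server can witness its membership only once.

By averaging, whenever $Z(S)\le OPT'$, some server of $A$ increases $Z(S)$ by at least

$$\tau-\frac{pZ(S)}{n_0}\ge\tau-\frac{\varepsilon\,OPT'}B.\tag{11}$$

Let $O$ be optimal. Call a component of $G-I$ *heavy* if it contains more than $\lceil b_0/\varepsilon\rceil$ servers of $O$, and let $O_1$ be the part of $O$ in heavy components. Form $S_0$ from $O\setminus O_1$ by adding $I$ and all servers of $A$ in heavy components. There are at most $\varepsilon B/b_0$ heavy components, so $|S_0|\le(1+2\varepsilon)B-|O_1|$.

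Suppose that $O$ serves $(u,r)$ but $S_0$ does not. Some $v\in O_1$ is within $r$ hops of a server $a$ covering $u$. The radius-$r$ ball about $a$ avoids $I$, so it lies in the heavy component of $v$. It therefore also avoids $A$, which means $(u,r)\in E_A(v)$. Consequently,

$$Z(S_0)\ge OPT'-\tau|O_1|.$$

Add up to $|O_1|$ servers of $A$ using (11), stopping if the benefit exceeds $OPT'$. The result has benefit at least $(1-\varepsilon)OPT'$ and size at most $(1+2\varepsilon)B$. It has at most $k_0$ servers in each component, so it is feasible for (10). ■

**Theorem 7.** *Fix $p$, $D$, $c$ and $\varepsilon$. On instances of overlap at most $p$ given with a $c$-layering, Algorithm 1 runs in deterministic polynomial time and achieves ratio $\rho_p-6\varepsilon$.*

*Proof:* For each user that benefits from an optimal solution, fix a shortest retrieval path. It has fewer than $D$ links, so Step 1 cuts it for at most an $\varepsilon$ fraction of the residues. Some residue therefore has $OPT'\ge(1-\varepsilon)OPT$. Restoring the links cannot reduce any benefit.

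Let $LP$ be the value of (10), and put $Z^+=LP/(1-\varepsilon)\ge OPT'$. First suppose that the components choose their sets independently according to $y$. At most $p$ components can serve demand $j$, so by AM–GM it is served with probability at least

$$1-(1-z_j/p)^p\ge\rho_pz_j.$$

Thus $\mathbb EZ(S)\ge\rho_pLP$. The size of $S$ has mean $\bar s\le(1+2\varepsilon)B$ and variance at most $2k_0B$.

Each removal in Step 5 loses at most a $1/|S|$ fraction of the current benefit. If $|S|>B$, the output $S'$ therefore satisfies $Z(S')/B\ge Z(S)/|S|$. Since $Z(S')\le Z^+$, the total loss is at most $(|S|-B)Z^+/B$. Using $x\le\varepsilon B+x^2/(4\varepsilon B)$, we obtain in all cases

$$Z(S')\ge Z(S)-\frac{Z^+}B\left(3\varepsilon B+\frac{(|S|-\bar s)^2}{4\varepsilon B}\right).\tag{12}$$

Because $B\ge k_0/\varepsilon^2$, the right side has mean at least $(\rho_p-5\varepsilon)Z^+$. Its conditional expectations are computable in polynomial time. Step 4 fixes the components one at a time without decreasing this expectation. Hence

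$$Z(S')\ge(\rho_p-5\varepsilon)(1-\varepsilon)OPT\ge(\rho_p-6\varepsilon)OPT.\qquad■$$

## IV. Theoretical Evaluation

Theorems 1 and 7 determine the threshold for every fixed $c\ge c_0$. Table II compares it with the best earlier bounds that we know to apply to these networks.

**Table II. Ratios on $c$-Layered Networks, $c\ge c_0$**

| Overlap | Earlier guarantee [2] | Earlier hardness (Unique Games) [5], [6] | Threshold (this paper) |
|---|---|---|---|
| $p=2$ | 0.632 | 0.929 | **3/4** |
| $p=3$ | 0.632 | 0.875 | **19/27 ≈ 0.704** |
| $p=4$ | 0.632 | 0.802 | **175/256 ≈ 0.684** |

Theorem 1 also gives a rate in terms of treewidth. For fixed $p,D$ and large $t$, take a prime $L$ between $t/(2c_0)$ and $t/c_0$. Then ratio $\rho_p+O(1/t)$ is $\mathcal{NP}$-hard on networks of treewidth at most $t$, while $\rho_p-\varepsilon$ is achievable.

No fixed $\alpha$ lets $\alpha$-BEDC reach this threshold. That algorithm greedily completes each best $\alpha$-subset, as well as a greedy prefix. We adapt the classical bad example for greedy selection [12], using no links and overlap two.

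Take $k\ge4$ row servers and $k$ column servers. Row $i$ shares user weight $(1-1/k)^{i-1}/k$ with each column. Each column also has private weight $(1-1/k)^k-1/k$. Add $\alpha$ servers of private weight $2$, scale all weights to integers, and set $B=k+\alpha$.

The added servers form both the unique best $\alpha$-subset and the greedy prefix. After that, the next row always beats every column. The ratio is at most

$$\frac{2\alpha+k\big(1-(1-1/k)^k\big)}{2\alpha+k-1},$$

which tends to $1-1/\mathrm e$.

## V. Related Work

BEDC and the questions of coverage and adjacency studied here come from Xia et al. [1]. Shanmugam et al. [13] obtained a guarantee of the form $\rho_p$ for caching when each user reaches at most $p$ helpers directly. Ganian et al. [14] studied the parameterized complexity of exact caching with several items.

Maximum coverage has an exact algorithm for facility location on trees [15] and approximation schemes when the exchange graph is planar [16]. With overlap, a user is served through a union of unrelated network balls, and Theorem 5 rules out an approximation scheme on planar networks unless $\mathcal P=\mathcal{NP}$. Cygan et al. [17] studied minimization problems in which a request may be served in any one of several instances. Our algorithm uses Baker's shifting technique [7] and the standard rounding inequality from [4]. Its additional ingredient is Lemma 6.

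The closest hardness bounds for fixed $p$ are those of Austrin and Stanković [5] and Anand and Lee [6]. They need no links, and our results do not improve them in that special case. A proof of the Unique Games Conjecture has been announced [18]. It would make those bounds unconditional without changing their values, and we do not use it.

The constant $\rho_p$ already appears in Feige's $p$-prover reduction [3], whose partition systems underlie our choice of one port per value. In that reduction, the incidence structure between answers and tests grows as the error decreases. Theorem 1 keeps the degree and layering constant fixed and enlarges only the gadget's side length.

The crossing pattern follows the graph test of Samorodnitsky and Trevisan [19]. Lemma 2 uses the conditioning idea of Håstad and Wigderson [20], together with sums of independent instances as in Chan [10]. Lemma 4 uses Dudley's chaining method [21]. Weighing the cost of a defect against a random gain is the idea behind the Imry–Ma argument in statistical physics [22].

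## VI. Conclusion

We determined the approximation threshold of BEDC for fixed overlap $p\ge2$ and hop threshold $D\ge2$ on networks given with a $c$-layering, for every sufficiently large fixed $c$. Unless $\mathcal P=\mathcal{NP}$, it is $1-(1-1/p)^p$. Thus the guarantee for BEDC can be raised above $1-1/\mathrm e$ on these networks, but only up to this value.

The constant $c_0$ is large, and Algorithm 1 is meant to establish the threshold rather than to run in practice. The exact threshold remains open for trees and for planar networks, where for $p=2$ we have only the range from $3/4$ to $11/12$. Our lower bounds also use links that are unrelated to geographic distance, so they do not address deployments in which only nearby servers are linked.
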